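# A Short Proof of the Approximation Scheme for the Unique Coverage Problem on Unit Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given points and axis-parallel unit squares in the plane, the unique unit-square coverage problem asks for a subset of the squares that covers as many points as possible exactly once. Ito et al. gave a polynomial-time approximation scheme for this problem, and Chan and Hu gave a simpler one. We simplify the proof further. It uses no structural property of optimal solutions and no general position assumption. After the usual shifting step, it rests on the fact that certain sequences over $\{0,1,2\}$ change value at most four times. The proof extends to the budgeted problem. For the problem without profits and costs, an additional rounding step gives an efficient approximation scheme, which answers a question of Ito et al.

## 1. Introduction

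Consider a finite set $\mathcal P$ of points and a finite set $\mathcal D$ of closed axis-parallel unit squares in the plane. A square *covers* the points it contains. A set $\mathcal C\subseteq\mathcal D$ covers a point *uniquely* if exactly one of its squares covers that point. The *unique unit-square coverage problem* on $\langle\mathcal P,\mathcal D\rangle$ asks for a set $\mathcal C$ that uniquely covers as many points of $\mathcal P$ as possible.

In the *budgeted* version, points have non-negative profits and squares have non-negative costs. The total cost of $\mathcal C$ may not exceed a given budget $B\ge0$, and the objective is the total profit of the uniquely covered points.

### 1.1. Past work and motivation

Demaine et al. [5] studied unique coverage in general set systems. Erlebach and van Leeuwen [6] introduced the geometric versions as a model of interference in wireless networks, and obtained the ratio $4+\varepsilon$ for unit squares. Van Leeuwen [12] lowered it to $2+\varepsilon$. Here an algorithm has *ratio* $\alpha$ if the value of its output is always at least $\mathrm{OPT}/\alpha$.

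Ito et al. [9] found the first polynomial-time approximation scheme (PTAS), which also handles budgets. They solve strips of constant height exactly, using a case analysis of the upper and lower envelopes of the chosen squares. They asked whether there is an *efficient* PTAS, in which the degree of the polynomial does not depend on $\varepsilon$.

The simplest earlier proof that we know is due to Chan and Hu [4]; see also the account and extension by Mehrabi [11]. It first shows that an optimal solution in a $k\times k$ region splits into $O(k^2)$ monotone sets of squares. It then reduces coordinates modulo one, so that the two staircases bounding each set meet at their corners. Finally, a dynamic program traces all these staircases at once, keeping a tuple of squares for each set.

### 1.2. Contribution of the paper

Sections 2–4 give a self-contained proof that the problem has a PTAS. We keep two ingredients of Chan and Hu's proof: the shifting strategy [1, 8], and their idea of sweeping modulo one. We remove the structure lemma on optimal solutions, the monotone sets, the staircases and the tuples of squares.

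A state of our dynamic program is a vector of coverage counts, truncated at two. The program is therefore correct for any set system, and its paths correspond one-to-one to *all* subsets of $\mathcal D$. Geometry enters only to bound the number of states, through a statement about one square and one grid cell (Lemma 4.1).

Truncated counts across a cut are a known tool in graph algorithms. They are the $d$-neighbour equivalence classes, for $d=2$, of Bui-Xuan, Telle and Vatshelle [3]; see also [2]. Golovach et al. [7] use such classes to enumerate dominating sets as paths in an acyclic graph. They also order vertices by fractional parts to show that unit square graphs have locally bounded linear MIM-width. Our contribution is to bring this viewpoint to unique coverage, where both the dynamic program and the count of states reduce to a few lines. We assume no result from these papers.

Sections 5 and 6 contain two extensions, which the main proof does not need. The first is a PTAS for the budgeted problem. The second is an efficient PTAS for the problem without profits and costs.

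The running times of our basic and budgeted schemes have exponent $O(1/\varepsilon^2)$, as in [4], whereas the exponent in [9] is $O(1/\varepsilon)$. The exponent in Section 6 is an absolute constant.

## 2. Main result

We prove the following theorem of Ito et al. [9].

**Theorem 2.1.** *The unique unit-square coverage problem can be approximated with ratio $1+\varepsilon$ in polynomial time, for each fixed $\varepsilon>0$.*

### 2.1. Preliminaries

Input numbers are rational, and running times count arithmetic operations, including floors. Let $n=|\mathcal P|$ and $N=|\mathcal P|+|\mathcal D|$. We write $d_{\mathcal C}(p)$ for the number of squares of $\mathcal C$ covering $p$, and $\mathsf{profit}(\mathcal P,\mathcal C)$ for the number of points $p\in\mathcal P$ with $d_{\mathcal C}(p)=1$.

A *cell* is a set $[i,i+1)\times[j,j+1)$ with $i,j\in\mathbb Z$. For an integer parameter $k\ge2$, a *block* is a $k\times k$ array of cells.

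### 2.2. Restricting the problem to a constant number of cells

The first step is the standard shifting argument [1, 8].

**Lemma 2.2.** *Suppose that an algorithm has ratio $\alpha$ on instances whose points lie in one block. Then at most $(k+1)n$ calls to it give ratio $\alpha\frac{k+1}{k-1}$ on an arbitrary instance.*

*Proof.* For $r\in\{0,\dots,k\}$, delete the cells with $i\equiv r$ or $j\equiv r\pmod{k+1}$, and let $\mathcal P^r$ be the set of remaining points. The remaining cells form blocks. Points in different blocks differ by more than one in some coordinate, so no square covers points of two blocks.

For each of these blocks $G$ that contains a point, run the algorithm on $\mathcal P\cap G$ and the squares covering some point of $\mathcal P\cap G$. The union $\mathcal C^r$ of the outputs has ratio $\alpha$ for $\langle\mathcal P^r,\mathcal D\rangle$. We return the best of the sets $\mathcal C^r$.

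Let $\mathcal C^*$ be optimal for $\langle\mathcal P,\mathcal D\rangle$. Each point is deleted for at most two values of $r$. Hence, for some $r$,

$$\tfrac{k-1}{k+1}\,\mathsf{profit}(\mathcal P,\mathcal C^*)\le \mathsf{profit}(\mathcal P^r,\mathcal C^*)\le\alpha\,\mathsf{profit}(\mathcal P^r,\mathcal C^r)\le\alpha\,\mathsf{profit}(\mathcal P,\mathcal C^r).\qquad\square$$

## 3. Algorithm for a constant number of cells

Theorem 2.1 follows from Lemma 2.2, with $k=\lceil2/\varepsilon\rceil+1$ and $\alpha=1$, and the next lemma.

**Lemma 3.1.** *If $\mathcal P$ lies in one block, then an optimal solution can be found in time $N^{O(k^2)}$.*

### 3.1. Basic definitions and the key lemma

The coordinates $x(S),y(S)$ of a square $S$ are those of its lower left corner. Sort the points and squares together into one list $e_1,\dots,e_N$, by increasing fractional part of the $x$-coordinate. Break ties by decreasing $x$-coordinate, then by putting squares before points, and then arbitrarily.

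For $0\le i\le N$, *cut $i$* separates $e_1,\dots,e_i$ from $e_{i+1},\dots,e_N$. The *profile* of $\mathcal C\subseteq\mathcal D$ at cut $i$ is the vector $u_i^{\mathcal C}\in\{0,1,2\}^{\mathcal P}$ defined by

$$u_i^{\mathcal C}(p)=\min\bigl\{2,\ |\{S\in\mathcal C: S\text{ covers }p,\text{ and cut }i\text{ separates }S\text{ from }p\}|\bigr\}.$$

Thus each point records how often it is covered from the other side of the cut. At cuts $0$ and $N$, every profile is zero.

A *class* of a cut consists of all points that lie in a given cell and on a given side of the cut. Each cut has at most $2k^2$ nonempty classes. A function on a linearly ordered set has *at most five runs* if the set splits into at most five intervals on each of which the function is constant.

Our key lemma, proved in Section 4, implies that there are few profiles.

**Lemma 3.2.** *Every profile at a cut has at most five runs on each class of that cut, when the class is sorted by $y$-coordinate.*

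### 3.2. Algorithm for the problem on a block

The next lemma uses no geometry. It holds for any relation "covers" between $\mathcal D$ and $\mathcal P$.

**Lemma 3.3.** *Suppose that for each $0<i<N$ we are given a set $U_i\subseteq\{0,1,2\}^{\mathcal P}$ of size at most $K$ that contains all profiles at cut $i$. Then an optimal solution can be found in time $O(N^2K^2)$.*

*Proof.* We build a directed graph with layers $U_0,\dots,U_N$. The layers $U_0$ and $U_N$ contain only the zero vector, and these two nodes are the source and the sink.

An arc entering layer $i$ carries a *label* $X$, which may be $\emptyset$ or, if $e_i$ is a square, $\{e_i\}$. There is an arc with label $X$ from $u\in U_{i-1}$ to $u'\in U_i$ whenever

$$u'(p)=\min\{2,\ u(p)+d_X(p)\}\quad\text{for every point }p\text{ after }e_i,\tag{1}$$

$$u(p)=\min\{2,\ u'(p)+d_X(p)\}\quad\text{for every point }p\text{ before }e_i.\tag{2}$$

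The arc has length $1$ if $e_i$ is a point and $u(e_i)+u'(e_i)=1$, and length $0$ otherwise.

For every $\mathcal C\subseteq\mathcal D$, the profiles $u_0^{\mathcal C},\dots,u_N^{\mathcal C}$ satisfy (1) and (2) with the labels $\mathcal C\cap\{e_i\}$. They therefore form a source–sink path.

Conversely, a source–sink path $u_0,\dots,u_N$ is determined by its labels. Indeed, fix a point $p=e_j$. Starting from $u_0(p)=0$, rule (1) determines $u_1(p),\dots,u_{j-1}(p)$. Starting from $u_N(p)=0$, rule (2) determines $u_{N-1}(p),\dots,u_j(p)$. So every source–sink path is the path of the set $\mathcal C$ formed by its labels.

On this path, $u_{j-1}(p)$ and $u_j(p)$ count, up to two, the squares of $\mathcal C$ that cover $p$ and come before and after $p$, respectively. Their sum is $1$ exactly when $d_{\mathcal C}(p)=1$. Hence the path has length $\mathsf{profit}(\mathcal P,\mathcal C)$, and a longest source–sink path gives an optimal solution. The graph is acyclic, and each of its $O(NK^2)$ potential arcs can be tested in time $O(N)$. $\square$

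*Proof of Lemma 3.1.* Let $U_i$ consist of all vectors with at most five runs on each class of cut $i$. On one class, such a vector is specified by five values and four positions. So $U_i$ has at most $(3^5n^4)^{2k^2}$ members and can be listed directly. It contains all profiles by Lemma 3.2, and Lemma 3.3 applies. $\square$

## 4. Proof of the key lemma

A *prefix* of a linearly ordered set is a downward closed subset, and a *suffix* is an upward closed subset. Either may be empty.

**Lemma 4.1.** *Let $Q\subseteq\mathcal P$ be a nonempty set of points in a cell with $y$-range $J=[j,j+1)$. Let $S$ be a square that comes before all of $Q$, or after all of $Q$, in the list. Then the set*

$$I(S,Q)=\{t\in J:(x(p),t)\in S\}$$

*is the same for all $p\in Q$, and it is a prefix or a suffix of $J$.*

*Proof.* For $p\in Q$, write $x(p)-x(S)=z+f$, where $z=\lfloor x(p)\rfloor-\lfloor x(S)\rfloor$ and $-1<f<1$. The vertical line through $p$ meets $S$ if and only if $0\le z+f\le1$.

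- If $S$ comes before $p$, then either $f>0$, or $f=0$ and $z\le0$. So the condition is equivalent to $z=0$.
- If $S$ comes after $p$, then either $f<0$, or $f=0$ and $z\ge1$. So the condition is equivalent to $z=1$.

Since $z$ is the same for all $p\in Q$, the condition holds for all of them or for none. If it holds for none, then $I(S,Q)=\emptyset$. Otherwise $I(S,Q)=J\cap[y(S),y(S)+1]$, which is a prefix if $y(S)\le j$ and a suffix if $y(S)>j$. $\square$

**Lemma 4.2.** *Given finitely many prefixes and suffixes of a linearly ordered set, let $d(t)$ be the number of them that contain $t$. Then $\min\{2,d\}$ has at most five runs.*

*Proof.* Write $d=d_1+d_2$, where $d_1$ counts the prefixes and $d_2$ counts the remaining sets. Both are monotone. Hence each of $\min\{2,d_1\}$ and $\min\{2,d_2\}$ changes value at most twice, and together they determine $\min\{2,d\}$. $\square$

*Proof of Lemma 3.2.* Let $Q$ be a class, sorted by $y$-coordinate. By Lemma 4.1, each square on the other side of the cut covers a prefix or a suffix of $Q$. Apply Lemma 4.2. $\square$

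Theorem 2.1 is now proved.

## 5. Budgeted version

Since every set of squares has its own path, the same graph handles costs.

**Theorem 5.1.** *The budgeted unique unit-square coverage problem can be approximated with ratio $1+\varepsilon$ in polynomial time, for each fixed $\varepsilon>0$.*

*Proof.* Let $k=\lceil5/\varepsilon\rceil+1$, so that

$$\frac{k}{k-1}\cdot\frac{k+1}{k-1}\le1+\frac5{k-1}\le1+\varepsilon.\tag{3}$$

Discard the squares of cost greater than $B$, and then the points that no square covers. If no point of positive profit remains, return $\emptyset$. Otherwise let $\pi$ be the largest remaining profit. A single square shows that $\mathrm{OPT}\ge\pi$.

As in the usual knapsack scheme, round each profit down to a multiple of $\mu=\pi/(kn)$. Every solution loses at most $n\mu\le\mathrm{OPT}/k$, and its rounded profit lies in $\{0,\mu,\dots,kn^2\mu\}$.

For each shift $r$ in Lemma 2.2, build the graphs of Section 3 for the nonempty blocks. Join them in series, identifying each sink with the next source. Give each arc of length $1$ the rounded profit of its point as its new length, and give every arc the cost of its label. Source–sink paths now correspond to the subsets of those squares that cover a point of $\mathcal P^r$. The length of a path is the rounded profit of its subset on $\mathcal P^r$, and its cost is the cost of the subset.

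In topological order, compute for each node and each of the $kn^2+1$ possible lengths a cheapest path of that length from the source. This takes polynomial time and yields a set $\mathcal C^r$ of cost at most $B$ with maximum rounded profit on $\mathcal P^r$. The averaging argument of Lemma 2.2 also applies to weighted points. Hence some $\mathcal C^r$ has profit at least $\frac{k-1}{k+1}(1-\frac1k)\mathrm{OPT}$, which suffices by (3). $\square$

## 6. Efficient version

We return to the problem without profits and costs.

**Theorem 6.1.** *For $0<\varepsilon\le1/2$, the unique unit-square coverage problem can be approximated with ratio $1+\varepsilon$ by a deterministic algorithm in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}N^{O(1)}$.*

In Section 3, a run can end at any of $n$ positions. We reduce this number to $(k\log N)^{O(1)}$ by rounding $y$-coordinates. Lampis [10] similarly obtains parameterized approximation schemes by rounding the counters of a dynamic program to polylogarithmically many values.

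### 6.1. Rounding

Assume that $\mathcal P$ is nonempty and lies in one block. Assume also that every point is covered by some square, since other points can be discarded. Take a binary tree of height $h=\lceil\log_2N\rceil$ whose leaves are $e_1,\dots,e_N$ in this order, and let $M=128k^3h^2$.

For an internal node $v$, let $\mathcal P_v$ be the set of points below $v$. We define sets $Y_v$ of $y$-coordinates from the root downwards. The root starts with the $k$ integers at the bottoms of the rows of the block, and every other node starts with the set of its parent. If $\mathcal P_v\neq\emptyset$, we then sort $\mathcal P_v$ by $y$-coordinate and add the coordinate of every $\lceil|\mathcal P_v|/M\rceil$-th point. Thus $|Y_v|\le k+hM$, and an interval disjoint from $Y_v$ contains the $y$-coordinates of at most $|\mathcal P_v|/M$ points of $\mathcal P_v$.

For $t$ in the $y$-range of the block, let $\rho_v(t)$ be the largest element of $Y_v$ not exceeding $t$. The map $\rho_v$ is nondecreasing and keeps $t$ in its row. If $w$ is an ancestor of $v$, or $w=v$, then $Y_w\subseteq Y_v$, and so

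$$\rho_v\circ\rho_w=\rho_w\circ\rho_v=\rho_w.\tag{4}$$

We say that $S$ *roughly covers* $p$ if $S$ contains $(x(p),\rho_v(y(p)))$, where $v=\operatorname{lca}(S,p)$ is their lowest common ancestor.

**Lemma 6.2.** *A set of squares maximizing the number of points that are roughly covered exactly once can be found in time $(kh)^{O(k^2)}N^{O(1)}$.*

*Proof.* Fix a cut $0<i<N$. Let $v=\operatorname{lca}(e_i,e_{i+1})$, and put $\lambda(e)=\operatorname{lca}(e,v)$ for each leaf $e$. For a point $p$, define $\hat y(p)=\rho_{\lambda(p)}(y(p))$, which lies in $Y_v$.

Let $Q$ be a class of the cut, let $J$ be the $y$-range of its cell, and let $S$ be a square on the other side of the cut. For $p\in Q$, both $e_i$ and $e_{i+1}$ lie below $\operatorname{lca}(S,p)$. Hence $\operatorname{lca}(S,p)$ is the higher of $\lambda(S)$ and $\lambda(p)$. By (4) and Lemma 4.1, $S$ roughly covers $p$ if and only if $\hat y(p)$ belongs to

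$$\{t\in Y_v\cap J:\rho_{\lambda(S)}(t)\in I(S,Q)\}.$$

This set is a prefix or a suffix of $Y_v\cap J$, since $\rho_{\lambda(S)}$ is nondecreasing and maps $J$ into $J$.

By Lemma 4.2, every profile for rough covering therefore has the form $g\circ\hat y$ on $Q$, where $g:Y_v\cap J\to\{0,1,2\}$ has at most five runs. Choosing such a function for each class gives at most $(3^5|Y_v|^4)^{2k^2}=(kh)^{O(k^2)}$ vectors. Apply Lemma 3.3 to the relation "roughly covers". $\square$

### 6.2. Error analysis

**Lemma 6.3.** *For every $\mathcal C\subseteq\mathcal D$, the number of points roughly covered exactly once by $\mathcal C$ differs from $\mathsf{profit}(\mathcal P,\mathcal C)$ by at most $8k^2hn/M$.*

*Proof.* Fix an internal node $v$, one of its two children, and a cell with $y$-range $J$. Let $Q$ be the set of points of the cell below that child, and assume that $Q\neq\emptyset$. Let $\mathcal C'$ be the set of squares of $\mathcal C$ below the other child. By Lemmas 4.1 and 4.2, the function

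$$g(t)=\min\bigl\{2,\ |\{S\in\mathcal C':t\in I(S,Q)\}|\bigr\}$$

has at most five runs on $J$. Call $p\in Q$ *bad at $v$* if $g(y(p))\ne g(\rho_v(y(p)))$.

The set $Y_v$ divides $J$ into intervals $[a,b)$ on which $\rho_v$ equals $a$. The function $g$ is nonconstant on at most four of them. A bad point has its $y$-coordinate in the interior of one of these four, so $Q$ contains at most $4|\mathcal P_v|/M$ points that are bad at $v$. Now sum over the two children, the $k^2$ cells and all nodes $v$. Since $\sum_v|\mathcal P_v|\le hn$, at most $8k^2hn/M$ points are bad at some node.

Let $p$ be any other point. As $v$ ranges over the internal nodes above $p$, the corresponding sets $\mathcal C'$ partition $\mathcal C$. In each part, the numbers of squares that cover $p$ and that roughly cover $p$ agree after truncation at two. The same then holds for their totals. $\square$

The last ingredient is the random sampling bound of Demaine et al. [5], whose proof we include.

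**Lemma 6.4.** *If every point is covered by some square, then $\mathrm{OPT}\ge n/(8h)$.*

*Proof.* Every point satisfies $1\le d_{\mathcal D}(p)<2^h$. So for some $\ell\in\{1,\dots,h\}$, at least $n/h$ points satisfy $2^{\ell-1}\le d_{\mathcal D}(p)<2^\ell$. Choose each square independently with probability $q=2^{-\ell}$. Such a point, with $d=d_{\mathcal D}(p)$, is uniquely covered with probability

$$dq(1-q)^{d-1}\ge\tfrac12(1-q)^{1/q}\ge\tfrac18.$$

The expected profit is therefore at least $n/(8h)$. $\square$

*Proof of Theorem 6.1.* Let $k=\lceil5/\varepsilon\rceil+1$. On a block, compute a set $\mathcal C$ by Lemma 6.2. Applying Lemma 6.3 to $\mathcal C$ and to an optimal solution, and then using Lemma 6.4, we get

$$\mathsf{profit}(\mathcal P,\mathcal C)\ge\mathrm{OPT}-\frac{16k^2hn}{M}=\mathrm{OPT}-\frac n{8hk}\ge\Bigl(1-\frac1k\Bigr)\mathrm{OPT}.$$

Lemma 2.2 and (3) now give ratio $1+\varepsilon$ on arbitrary instances, in time $(kh)^{O(k^2)}N^{O(1)}$. For every positive integer $s$, we have $h^s\le s!\,\exp(h)\le s^sN^{O(1)}$, where the last exponent is an absolute constant. Taking $s=O(k^2)$ bounds the running time by $2^{O(k^2\log k)}N^{O(1)}$. $\square$

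## 7. Conclusion

The PTAS for unique coverage on unit squares follows from shifting, a longest-path computation that is valid for every set system, and the five-run bound of Lemma 3.2. The same tools give a PTAS with budgets and, after rounding, an efficient PTAS without them.

We do not obtain an efficient PTAS for the budgeted problem, because the lower bound of Lemma 6.4 fails under a budget. Our argument also does not apply to unit disks, since Lemma 4.1 uses the fact that all nonempty vertical sections of a square have the same $y$-range.
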